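# Metered Exploration: Strong Asymptotic Optimality for Every Discount Sequence

Claude

*Autonomous unpublished manuscript*

## Abstract

A reinforcement learning agent is *strongly asymptotically optimal* if its value converges almost surely to the optimal value in every environment of a given class. For general countable classes, such agents are known only when the effective horizon is bounded. The obstacle for a farsighted agent is that it must run ever longer experiments without ever being committed to one. We show that strongly asymptotically optimal agents exist for every countable class and every summable discount sequence. Our agent charges each exploratory action its loss in Bayes-optimal value, and abandons an experiment at random as these charges accumulate. One unit of charge always suffices to test a hypothesis, however many steps the test takes. We then find the sharp trade-off in the rate of convergence. In an environment of prior weight $w$, the expected number of effective horizons containing an $\varepsilon$-suboptimal step can be made $O(w^{-p}e^{C/\varepsilon})$ for all $\varepsilon$ at once if $C\ln p>1$, with a constant independent of the discount sequence. For every discount sequence with unbounded horizon, this is impossible if $C\ln p<1$. We finally show that the threshold disappears when the horizon is bounded.

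## 1 Introduction

A basic requirement for a learning agent is that it should eventually act well. In general environments, where observations may depend on the whole history, this is hard to arrange. A Bayes-optimal agent can stop exploring too early (Orseau, 2013). In fact, no deterministic agent has a value that converges to the optimum in all computable environments (Lattimore & Hutter, 2011). Most positive results therefore weaken the mode of convergence, to time averages (Lattimore, 2013) or to expectations (Leike et al., 2016). Cohen et al. (2019) obtained almost sure convergence with a randomized agent, Inq, provided that its effective horizon is bounded. This left open whether a farsighted agent can do the same.

To see the difficulty, discount step $t$ by $1/(t(t+1))$ and let the agent *rest* for reward $1/2$ or *dig* for reward $0$. Nothing else happens in the plain environment. In its alternatives, digging throughout an interval $[t,3t/2)$ that starts after some unknown date makes every later reward $1$. Such a dig is worth $2/3$, so the agent must complete infinitely many digs even in the plain environment. But whenever it commits to one there, it is suboptimal by at least $1/6$. It could avoid commitment by quitting with a fixed probability at each step. Then a dig begun at time $t$ is completed with probability $e^{-\Omega(t)}$, and only finitely many are ever completed.

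We resolve this conflict by making the chance of quitting depend on what an action costs. In the plain environment, digging at step $s$ loses $1/(2(s+1))$ in value, and these costs add up to less than $1/4$ over a dig. Suppose the agent quits at rate $\lambda$ per unit of cost. At every point of the dig it expects to pay at most $1/\lambda$ more, yet it finishes with probability at least $e^{-\lambda/4}$. Neither quantity depends on $t$, so $\lambda$ can grow slowly while infinitely many digs are still completed.

In general, rewards may be delayed, actions may be irreversible, and true costs are unknown. We define costs by shaping rewards with the Bayes-optimal value, and show that a hypothesis promising more than this value can be tested within one unit of cost. This yields a strongly asymptotically optimal agent for every discount sequence (Table 1).

Next, we ask how quickly the mistakes die out. The exponential in the example is unavoidable, and we identify the sharp threshold between its constant and the dependence on the prior. The threshold is the same for every discount sequence with unbounded horizon, however slowly or irregularly that horizon grows.

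**Table 1:** Convergence to the optimal value in arbitrary countable classes of stochastic environments.

| Agent | Mode of convergence | Effective horizon |
|---|---|---|
| BayesExp (Lattimore, 2013) | time average, almost surely | sublinear in $t$ |
| Thompson sampling (Leike et al., 2016) | in expectation | unrestricted |
| Inq (Cohen et al., 2019) | almost surely | bounded |
| Metered agent (Theorem 4.3) | almost surely, with a rate | unrestricted |

## 2 Background

### 2.1 General Environments and Discounting

At step $t$ the agent takes an action $a_t$ and receives a percept $o_t$, which determines a reward $r_t=r(o_t)\in[0,1]$. The sets of actions and percepts are finite. The history before step $t$ is $h_t=a_1o_1\dots a_{t-1}o_{t-1}$. An *environment* is a kernel $\nu(o\mid h,a)$, and a *policy* is a kernel $\pi(a\mid h)$. We write $\mathbb P^\pi_\nu$ and $\mathbb E^\pi_\nu$ for their interaction. Conditioning on $h_t$ means starting the interaction there.

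A *discount sequence* consists of numbers $\gamma_t\ge0$ whose tails $\Gamma_t=\sum_{s\ge t}\gamma_s$ are positive and finite. We normalize $\Gamma_1=1$ and put $\Gamma_\infty=0$. Values are
$$V^\pi_\nu(h_t)=\frac1{\Gamma_t}\mathbb E^\pi_\nu\Big[\sum_{s\ge t}\gamma_sr_s\;\Big|\;h_t\Big],\qquad V^*_\nu=\sup_\pi V^\pi_\nu .$$
They satisfy the Bellman equation $V^*_\nu(h)=\max_aQ^*_\nu(h,a)$, where
$$\Gamma_tQ^*_\nu(h_t,a)=\sum_o\nu(o\mid h_t,a)\big[\gamma_tr(o)+\Gamma_{t+1}V^*_\nu(h_tao)\big].$$
We fix a deterministic policy $\pi^*_\nu$ that maximizes $Q^*_\nu$. It is optimal from every history (see Leike, 2016).

The horizon is *bounded* if there is an integer $H$ with $\Gamma_{t+H}\le\Gamma_t/2$ for all $t$, and *unbounded* otherwise. Boundedness is equivalent to the assumption of Cohen et al. (2019). It holds for geometric discounting, and fails for $\gamma_t\propto t^{-2}$ and $\gamma_t\propto e^{-\sqrt t}$.

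### 2.2 Asymptotic Optimality and Mistake Bounds

Let $\mathcal M$ be a countable class of environments with prior weights $w_\nu>0$ summing to one. A policy $\pi$ is *strongly asymptotically optimal* if, for every $\mu\in\mathcal M$,
$$V^*_\mu(h_t)-V^\pi_\mu(h_t)\to0\qquad\mathbb P^\pi_\mu\text{-almost surely}.$$
We call this difference the *gap*, and call step $t$ an *$\varepsilon$-mistake* if the gap exceeds $\varepsilon$.

To compare discount sequences, we measure time in effective horizons. An *epoch* is a maximal interval of steps on which $\lfloor\log_2(1/\Gamma_t)\rfloor$ is constant. Let $M_\varepsilon$ be the number of epochs containing an $\varepsilon$-mistake. Epochs are finite, so strong asymptotic optimality says exactly that every $M_\varepsilon$ is almost surely finite.

**Definition 2.1 (Attainable Rate).** Let $p>1$ and $C>0$. The pair $(p,C)$ is *attainable* for a discount sequence if, for every countable class and prior, there are a policy $\pi$ and a constant $K$ such that
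$$\mathbb E^\pi_\mu[M_\varepsilon]\le K\,w_\mu^{-p}\,e^{C/\varepsilon}\qquad\text{for all }\mu\in\mathcal M,\ \varepsilon\in(0,1].\tag{1}$$

The same policy must serve every $\varepsilon$.

### 2.3 The Bayes Mixture

The posterior is $w(\nu\mid h_t)\propto w_\nu\prod_{s<t}\nu(o_s\mid h_s,a_s)$. If all these likelihoods vanish, we set it equal to the prior. The *mixture* is the environment $\xi(o\mid h,a)=\sum_\nu w(\nu\mid h)\,\nu(o\mid h,a)$. It satisfies $\mathbb P^\pi_\xi=\sum_\nu w_\nu\mathbb P^\pi_\nu$ for every $\pi$, and $\pi^*_\xi$ is the Bayes-optimal policy.

When $\mu$ is the true environment, the *prediction error* at step $s$ is
$$d_s=\mathrm{KL}\big(\mu(\cdot\mid h_s,a_s)\,\|\,\xi(\cdot\mid h_s,a_s)\big).$$
Under any policy, its expected sum over all steps is at most $\ln(1/w_\mu)$ (Hutter, 2005).

## 3 Shaped Costs Limit How Far an Agent Must Explore

We first define the cost of an action, and then show that a fixed budget of cost suffices to expose an underestimated value. A *stopping time* $\sigma$ may be infinite, and $\{\sigma=s\}$ must be determined by $h_s$. For a nonnegative sequence $Z$, we write
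$$\langle Z\rangle_t^\sigma=\sum_{t\le s<\sigma}\frac{\Gamma_s}{\Gamma_t}Z_s,\qquad \langle Z\rangle_t=\langle Z\rangle_t^\infty .$$

### 3.1 Decomposing the Gap

**Definition 3.1 (Shaped Cost).** The *cost* of action $a$ after history $h$ is $x(h,a)=V^*_\xi(h)-Q^*_\xi(h,a)\in[0,1]$. We write $x_s=x(h_s,a_s)$.

Thus $-\Gamma_sx_s$ is the expected discounted reward under $\xi$ after shaping with the potential $\Gamma_sV^*_\xi(h_s)$. The next identity is the telescoping argument for potential-based shaping (Ng et al., 1999), applied to a potential on histories as in Lidayan et al. (2025).

**Lemma 3.2.** *For every policy $\pi$, history $h_t$ and stopping time $\sigma\ge t$,*
$$\Gamma_tV^*_\xi(h_t)=\mathbb E^\pi_\xi\Big[\sum_{t\le s<\sigma}(\gamma_sr_s+\Gamma_sx_s)+\Gamma_\sigma V^*_\xi(h_\sigma)\;\Big|\;h_t\Big],$$
*where the last term is zero if $\sigma=\infty$.*

*Proof.* By definition, $\Gamma_sV^*_\xi(h_s)=\Gamma_sx_s+\mathbb E_\xi[\gamma_sr_s+\Gamma_{s+1}V^*_\xi(h_{s+1})\mid h_s,a_s]$. Sum over $t\le s<\min(\sigma,T)$, take expectations, and let $T\to\infty$ using monotone and bounded convergence. ∎

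Taking $\sigma=\infty$ gives the performance difference identity (Kakade & Langford, 2002). The gap therefore splits as
$$V^*_\mu-V^\pi_\mu=\underbrace{V^*_\mu-V^*_\xi}_{\text{missed value}}+\underbrace{\mathbb E^\pi_\xi[\langle x\rangle_t\mid h_t]}_{\text{exploration cost}}+\underbrace{V^\pi_\xi-V^\pi_\mu}_{\text{evaluation error}},\tag{2}$$
with all values taken at $h_t$. The Bayes-optimal policy has no exploration cost, but may miss value forever.

### 3.2 One Unit of Cost Exposes Missed Value

Define the *optimistic return* $G^\sigma=\Gamma_t^{-1}\big(\sum_{t\le s<\sigma}\gamma_sr_s+\Gamma_\sigma\big)$. It replaces every reward from step $\sigma$ onward by $1$. The true environment and the mixture can disagree about its mean only if prediction errors occur before $\sigma$.

**Lemma 3.3.** *For every policy $\pi$, history $h_t$ of positive likelihood under $\mu$, and stopping time $\sigma\ge t$,*
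$$\mathbb E^\pi_\mu[\langle d\rangle_t^\sigma\mid h_t]\ \ge\ 2\big(\mathbb E^\pi_\mu[G^\sigma\mid h_t]-\mathbb E^\pi_\xi[G^\sigma\mid h_t]\big)^2 .$$

*Proof.* Write $G^\sigma=\sum_{l\ge t}(\gamma_l/\Gamma_t)\tilde r_l$, where $\tilde r_l=r_l$ if $l<\sigma$ and $\tilde r_l=1$ otherwise. Each $\tilde r_l$ is a $[0,1]$-valued function of the stopped history $h_{\min(l+1,\sigma)}$. Pinsker's inequality and the chain rule give, conditionally on $h_t$,
$$2\big(\mathbb E^\pi_\mu\tilde r_l-\mathbb E^\pi_\xi\tilde r_l\big)^2\le\mathbb E^\pi_\mu\sum_{s=t}^l\mathbf 1\{s<\sigma\}\,d_s .$$
Average over $l$ with weights $\gamma_l/\Gamma_t$. Apply Jensen's inequality on the left and $\sum_{l\ge s}\gamma_l=\Gamma_s$ on the right. ∎

**Lemma 3.4 (Unit Budget).** *Let $h_t$ have positive likelihood under $\mu$, and let $D=V^*_\mu(h_t)-V^*_\xi(h_t)\ge0$. Follow $\pi^*_\mu$ from $h_t$, and let $\sigma$ be the first $s$ with $x_t+\dots+x_s>1$. Then*
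$$\mathbb E^{\pi^*_\mu}_\mu[\langle d\rangle_t^\sigma\mid h_t]\ge2D^2 .$$

*Proof.* Since $\pi^*_\mu$ is deterministic, $\sigma$ is a stopping time. If $\sigma<\infty$, then $V^*_\xi(h_\sigma)\ge x_\sigma$, and so
$$\sum_{t\le s<\sigma}\Gamma_sx_s+\Gamma_\sigma V^*_\xi(h_\sigma)\ge\Gamma_\sigma(x_t+\dots+x_\sigma)\ge\Gamma_\sigma .$$
By Lemma 3.2, the mean of $G^\sigma$ under $\xi$ is therefore at most $V^*_\xi(h_t)$. Its mean under $\mu$ is at least $V^*_\mu(h_t)$, because $G^\sigma$ dominates the actual return. Now apply Lemma 3.3. ∎

After spending one unit, an experiment has given up so much in the mixture's opinion that even perfect rewards could not repay it. A hypothesis that still recommends the experiment must disagree with the mixture earlier.

## 4 Staying Near-Optimal with Metered Exploration

Section 3 leaves two requirements. The agent must have a reasonable chance of spending a whole unit of cost on a promising hypothesis. It must also expect to spend almost nothing more at every late history, including those in the middle of an experiment.

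### 4.1 Definition of the Metered Agent

A *claim* is a pair $(\nu,k)$ with $\nu\in\mathcal M$ and $k\ge1$ an integer. In each epoch, the claim is *raised* at the first step, if any, at which
$$V^*_\nu(h_t)-V^*_\xi(h_t)>1/k .$$
Whether this happens depends only on the history. Fix $q\in(0,1/2]$ and set $q_{\nu,k}=q\,w_\nu/(k(k+1))$. These numbers sum to $q$.

**Definition 4.1 (Expedition Agent).** The agent keeps at most one active *expedition*, and initially has none. At step $t$ it does the following, with fresh randomness.

1. **Launch.** It selects at most one of the claims raised at this step, choosing $(\nu,k)$ with probability $q_{\nu,k}$. A selected claim launches an expedition, which replaces any active one. The expedition has label $(\nu,k,n)$, where this is the $n$th time the claim has been raised.
2. **Continue or abandon.** An active expedition proposes the action $\pi^*_\nu(h_t)$. The agent plays it with a *continuation probability* determined by the label and the history. Otherwise the agent abandons the expedition.
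3. **Default.** If no expedition is now active, the agent plays $\pi^*_\xi(h_t)$.

This procedure induces an ordinary policy $\pi(a\mid h)$; see Appendix A.1.

**Definition 4.2 (Metered Agent).** Given $b>1$ and $C_0>0$, let
$$S_n(u)=\begin{cases}n^{-b(1-e^{-u/C_0})}&0\le u\le1,\\0&u>1.\end{cases}$$
The *metered agent* is the expedition agent with the following rule. If an expedition $(\nu,k,n)$ has so far played actions of total cost $u$ and proposes an action of cost $x$, its continuation probability is $S_n(u+x)/S_n(u)$.

Actions of zero cost never cause abandonment. The rate of abandonment per unit cost grows like $\ln n$, so a claim that has been raised often is given up more readily. The rate also falls as an expedition progresses. Few expeditions get far, so those that do can be treated more leniently, and this is what gives the sharp constant below.

### 4.2 Metered Agents Are Strongly Asymptotically Optimal

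**Theorem 4.3 (Optimality for Every Discount Sequence).** *Let $p>1$ and $C\ln p>1$. There are parameters $q,b,C_0$ and a constant $K$, depending only on $p$ and $C$, such that the metered agent satisfies (1) for every discount sequence, countable class and prior. In particular, it is strongly asymptotically optimal.*

*Proof sketch.* We bound the three terms of (2). The $n$th raising of a true claim $(\mu,k)$ leads to a unit-budget test with probability of order $n^{-\theta}$, where $\theta<1$. By Lemma 3.4, each test uses up prediction error, of which there is a finite supply. So the claim is raised only finitely often, which controls missed value. Expeditions with a high abandonment rate have a small expected remaining cost. Those that ever reach a low rate are finite in expected number, because $\sum_nn^{-b}<\infty$. Lemma 3.3 controls the evaluation error. Appendices A.1–A.3 give the full proof. ∎

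For example, there is an absolute constant $K$ for which a metered agent achieves $\mathbb E^\pi_\mu[M_\varepsilon]\le Kw_\mu^{-3}e^{1/\varepsilon}$. The theorem applies to the class of all computable environments. Since gaps are bounded, it also gives convergence in expectation and almost sure convergence of time averages. For $\gamma_t=1/(t(t+1))$, even the latter is impossible for deterministic agents (Lattimore & Hutter, 2011).

### 4.3 The Threshold Is Sharp for Every Unbounded Horizon

**Theorem 4.4.** *Let the horizon be unbounded, and let $p>1$ and $C>0$ satisfy $C\ln p<1$. Then $(p,C)$ is not attainable, even with two actions and binary rewards.*

*Proof sketch.* To test one of $2^m$ keys, the agent must climb a ladder of many cheap rungs whose total cost is nearly one. An unbounded horizon lets the whole climb take place at almost no discount. While the gap stays below $\varepsilon$, the chance of climbing a further fraction $u$ is at most about $e^{-u/\varepsilon}$. When no key works, (1) allows only $O(e^{C/\varepsilon})$ exceptions. Optimizing $\varepsilon$ along the ladder shows that $T$ attempts give at most about $T^{e^{-1/C}}$ complete climbs. But (1) also requires finding a working key within about $2^{pm}$ attempts, which forces $pe^{-1/C}\ge1$. Appendix B gives the full proof. ∎

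### 4.4 Bounded Horizons Admit Faster Rates

With a bounded horizon, a cost cannot be split over arbitrarily many steps at almost no discount, and the threshold disappears.

**Theorem 4.5.** *Suppose $\Gamma_{t+H}\le\Gamma_t/2$ for all $t$, and let $p>1$. There is $K=K(p,H)$ such that, for every countable class and prior, some expedition agent satisfies*
$$\mathbb E^\pi_\mu[M_\varepsilon]\le K\,w_\mu^{-p}\exp\big(K\ln^2(2/\varepsilon)\big)\qquad\text{for all }\mu\in\mathcal M,\ \varepsilon\in(0,1].$$

*Proof sketch.* A claim $(\nu,k)$ can now be tested in $O(H\ln 2k)$ steps, so we can afford a small continuation probability at each of them. Appendix A.4 gives the full proof. ∎

Together, the three theorems show that a pair with $C\ln p\ne1$ is attainable **if and only if the horizon is bounded or $C\ln p>1$**.

## 5 Related Work

**Asymptotic Optimality in General Environments** Hutter (2005) develops the Bayes-optimal agent for general countable classes, and Orseau (2013) shows that it need not be asymptotically optimal. BayesExp (Lattimore, 2013) adds phases that maximize information gain. Thompson sampling (Leike et al., 2016) follows the optimal policy of a sampled environment for an effective horizon. Both commit to their experiments, and their guarantees allow infinitely many large gaps. The closest work is that of Cohen et al. (2019). We take from it the term *expedition* and the idea of deciding afresh at each step whether to continue one. Inq's guaranteed chance of completing an expedition decays with its number of steps, and its analysis needs a bounded horizon. Metering replaces the number of steps by a cost that Lemma 3.4 caps at one.

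**Optimism and Mistake Bounds** Testing a promising model by following its optimal policy is the principle behind optimistic agents, which Sunehag & Hutter (2012) analyze for finite and compact classes. Lattimore et al. (2013) prove mistake bounds that are nearly linear in the size of a finite class, for geometric discounting and a prescribed accuracy. Requiring one policy to satisfy a bound at every accuracy follows Dann et al. (2017), who obtain polynomial bounds in episodic tabular MDPs. Theorem 4.4 shows that, for general environments and unbounded horizons, such a bound on $\mathbb E[M_\varepsilon]$ cannot be polynomial in both $1/w_\mu$ and $1/\varepsilon$.

**Shaping and Advantage-Based Switching** Ng et al. (1999) show that potential-based shaping preserves optimal policies, and Lidayan et al. (2025) treat potentials on the histories of a Bayesian learner. We use only the telescoping identity in Lemma 3.2. Wagener et al. (2021) use advantages to decide when a backup policy should take over in safe reinforcement learning. Our switching rule is randomized, so that costly experiments remain possible.

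## 6 Discussion

A bounded horizon is not needed for almost sure convergence to the optimal value. It does affect the rate. With a polynomial dependence on the prior weight, bounded horizons permit a quasi-polynomial dependence on $1/\varepsilon$. Every unbounded horizon requires an exponential one, with threshold $C\ln p=1$. We do not decide attainability on the threshold itself.

The result concerns what can be learned with unlimited computation, since the agent uses exact optimal values. It also inherits the limits of its criterion. Values average over the agent's future randomness, so realized returns can still be poor during the rare expeditions that run to completion. The comparison is with the best policy from the current history, so it does not protect against traps (Cohen et al., 2021). Whether metering can be combined with approximate planning or with safety constraints remains open.

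## A Upper Bound Proofs

Appendices A.1 and A.2 apply to any expedition agent. We fix the true environment $\mu$ and write $w=w_\mu$.

### A.1 Preliminaries

**The induced policy.** Let $\mathcal G_t$ be generated by $h_t$ and the outcomes of the agent's random draws before step $t$. In any environment $\nu$, the joint probability of this history and these outcomes is $\prod_{s<t}\nu(o_s\mid h_s,a_s)$ times a factor that does not depend on $\nu$. Hence the conditional law of $a_t$ given $h_t$ does not depend on $\nu$. We call it $\pi(\cdot\mid h_t)$, and define it arbitrarily at histories the agent cannot produce.

By induction, the agent's histories have law $\mathbb P^\pi_\nu$ in every environment, including $\xi$. Below, $\mathbb E_\nu$ includes the agent's draws. At histories of positive probability, $V^\pi_\nu(h_t)$ is the expected normalized return under $\mathbb E_\nu[\,\cdot\mid h_t]$.

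**Epochs.** Write $j(t)=\lfloor\log_2(1/\Gamma_t)\rfloor$. For $t\le s$ we have $\Gamma_s/\Gamma_t\le\min\{1,2^{1-(j(s)-j(t))}\}$. So if a set $\mathcal T$ contains at most one step from each epoch, then
$$\sum_{t\in\mathcal T,\ t\le s}\frac{\Gamma_s}{\Gamma_t}\le3\quad\text{for all }s,\qquad\sum_{s\in\mathcal T,\ s\ge t}\frac{\Gamma_s}{\Gamma_t}\le3\quad\text{for all }t.\tag{3}$$

Let $\Lambda_s$ be the total launch probability at step $s$, which is a function of $h_s$. Each claim is raised at most once per epoch. Therefore, along every history,
$$\langle\Lambda\rangle_t\le3q,\qquad\prod_{l=t+1}^s(1-\Lambda_l)\ge2^{-(j(s)-j(t)+1)}\ge\frac{\Gamma_s}{4\Gamma_t}.\tag{4}$$
The first inequality applies (3) to each claim. For the second, the $\Lambda_l$ sum to at most $q\le1/2$ within an epoch, so each epoch contributes a factor of at least $1/2$.

**Lemma A.1 (Counting Epochs).** *For any environment $\nu$, nonnegative random variables $Z_s$ and $\eta>0$, the expected number under $\nu$ of epochs containing a step with $\mathbb E_\nu[\langle Z\rangle_t\mid h_t]>\eta$ is at most $3\,\mathbb E_\nu[\sum_sZ_s]/\eta$.*

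*Proof.* Let $\mathcal T$ consist of the first such step in each epoch that has one. The event $\{t\in\mathcal T\}$ is determined by $h_t$. Hence $\eta\,\mathbb E_\nu|\mathcal T|\le\mathbb E_\nu\sum_{t\in\mathcal T}\langle Z\rangle_t\le3\,\mathbb E_\nu\sum_sZ_s$ by (3). ∎

**Lemma A.2 (Supply of Prediction Error).** *Let $L_t=\ln(1/w(\mu\mid h_t))$ and $L^*=\sup_tL_t$. Then $\mathbb E_\mu[\sum_{s\ge t}d_s\mid\mathcal G_t]\le L_t$. Moreover, under $\mu$, $\|L^*\|_{p_0}\le\ln(1/w)+p_0$ for every $p_0\ge1$.*

*Proof.* Bayes' rule gives
$$L_s-L_{s+1}=\ln\frac{\mu(o_s\mid h_s,a_s)}{\xi(o_s\mid h_s,a_s)},$$
whose conditional mean given $\mathcal G_s$ and $a_s$ is $d_s$. Summing and using $L_s\ge0$ proves the first statement.

The same formula shows that $e^{L_t}$ is a nonnegative supermartingale under $\mu$. Ville's inequality gives $\mathbb P_\mu(L^*>\ln(1/w)+v)\le e^{-v}$ for $v\ge0$. A standard exponential variable has $L^{p_0}$ norm at most $p_0$, which proves the second statement. ∎

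### A.2 A Mistake Bound for Expedition Agents

Fix $k\ge1$. Let $\tau_n$ be the $n$th time that $(\mu,k)$ is raised, and let $N$ be the total number of times it is raised. Let $I_n$ be the sum of $d_s$ over the steps whose action is played by expedition $(\mu,k,n)$. If that expedition is never launched, $I_n=0$.

**Lemma A.3.** *Suppose $\tau_n=t$. Let $\sigma\ge t$ be a stopping time for following $\pi^*_\mu$ from $h_t$. Suppose that, whenever $t\le s<\sigma$, the continuation probabilities of $(\mu,k,n)$ at steps $t,\dots,s$ have product at least $\rho$. Then*
$$\mathbb E_\mu[I_n\mid\mathcal G_t]\ge\frac{q_{\mu,k}\,\rho}{4}\;\mathbb E^{\pi^*_\mu}_\mu[\langle d\rangle^\sigma_t\mid h_t].$$

*Proof.* Fix a continuation $h_s$ of $h_t$ that follows $\pi^*_\mu$ and has $s<\sigma$. Consider the event that the expedition is launched, produces $h_s$, and plays step $s$. Given $\mathcal G_t$, its probability is at least
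$$q_{\mu,k}\cdot\mathbb P^{\pi^*_\mu}_\mu(h_s\mid h_t)\cdot\rho\cdot\prod_{l=t+1}^s(1-\Lambda_l).$$
The last factor is the probability of not being replaced, and it is at least $\Gamma_s/(4\Gamma_t)$ by (4). Multiply by $d_s$ and sum over all such $h_s$. ∎

**Proposition A.4.** *Let $p_0>1$, $\theta=1-1/p_0$, $\eta>0$ and $k=\lceil1/\eta\rceil$. Classify each proposal as hot or cold before the decision to continue is drawn. Suppose that, for some $\alpha,\beta,Z>0$:*

1. *$\mathbb E_\mu[I_n\mid\mathcal G_{\tau_n}]\ge\alpha n^{-\theta}$ on $\{\tau_n<\infty\}$, for every $n$.*
2. *Every cold proposal with cost $x$ and continuation probability $P$ satisfies $xP\le\beta(1-P)$.*
3. *The hot proposals that are played have expected total cost at most $Z$ under $\xi$.*

*Then, for $\varepsilon=3\eta+(1+3q)\beta$,*
$$\mathbb E_\mu[M_\varepsilon]\le\Big(\frac{p_0(\ln(1/w)+p_0)}{\alpha}\Big)^{p_0}+\frac{3Z}{w\eta}+\frac{3\ln(1/w)}{2\eta^2}.\tag{5}$$

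*Proof.* We treat the terms of (2) in turn.

**Missed value.** The missed value is at most $1/k\le\eta$ outside the $N$ epochs in which $(\mu,k)$ is raised. Different expeditions play different steps, so $\sum_{m\ge n}I_m\le\sum_{s\ge\tau_n}d_s$. Assumption 1 and Lemma A.2 give
$$\mathbb E_\mu\sum_{m\ge n}\alpha m^{-\theta}\mathbf 1\{N\ge m\}\le\mathbb E_\mu[L_{\tau_n}\mathbf 1\{N\ge n\}]\le\mathbb E_\mu[L^*\mathbf 1\{N\ge n\}].\tag{6}$$

We turn this into a moment bound by the Garsia–Neveu argument (Garsia, 1973). Put $A_n=\alpha\sum_{m=1}^nm^{-\theta}$, fix an integer $n_0$, and let $A=A_{\min(N,n_0)}$. For $0\le v<A_{n_0}$, take $n$ with $A_{n-1}\le v<A_n$. Then $\{A>v\}=\{N\ge n\}$, and $(A-v)^+$ is at most the sum on the left of (6). Thus
$$\mathbb E_\mu(A-v)^+\le\mathbb E_\mu[L^*\mathbf 1\{A>v\}].$$
This also holds for $v\ge A_{n_0}$, where both sides vanish. Multiplying by $p_0(p_0-1)v^{p_0-2}$ and integrating over $v>0$ gives $\mathbb E_\mu A^{p_0}\le p_0\,\mathbb E_\mu[L^*A^{p_0-1}]$. Since $A$ is bounded, Hölder's inequality yields $\|A\|_{p_0}\le p_0\|L^*\|_{p_0}$.

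Now $A_n\ge\alpha n^{1-\theta}=\alpha n^{1/p_0}$. Letting $n_0\to\infty$ and using Lemma A.2 bounds $\mathbb E_\mu N$ by the first term of (5).

**Exploration cost.** Default actions have cost zero. So $x_s=x_s^{\rm cold}+x_s^{\rm hot}$, where the two terms are the costs of played cold and hot proposals. Let $B_s$ indicate that an expedition is abandoned at step $s$. Conditioning on the state after the launch stage and using Assumption 2,
$$\mathbb E_\xi[\langle x^{\rm cold}\rangle_t\mid\mathcal G_t]\le\beta\,\mathbb E_\xi[\langle B\rangle_t\mid\mathcal G_t].$$
Each expedition is abandoned at most once. One abandoned at step $s\ge t$ was either active just before step $t$, or launched at some $l\in[t,s]$, in which case $\Gamma_s\le\Gamma_l$. Hence, by (4),
$$\mathbb E_\xi[\langle B\rangle_t\mid\mathcal G_t]\le1+\mathbb E_\xi[\langle\Lambda\rangle_t\mid\mathcal G_t]\le1+3q.$$
Averaging over the past draws, $\mathbb E_\xi[\langle x^{\rm cold}\rangle_t\mid h_t]\le(1+3q)\beta$ at every history of positive probability.

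By Assumption 3 and Lemma A.1, the number of epochs containing a step with $\mathbb E_\xi[\langle x^{\rm hot}\rangle_t\mid h_t]>\eta$ has mean at most $3Z/\eta$ under $\xi$. This count is a nonnegative function of the infinite history, and $\mathbb P^\pi_\xi\ge w\,\mathbb P^\pi_\mu$. Its mean under $\mu$ is therefore at most the second term of (5).

**Evaluation error.** By Lemma 3.3 with $\sigma=\infty$, an evaluation error above $\eta$ implies $\mathbb E_\mu[\langle d\rangle_t\mid h_t]>2\eta^2$. By Lemmas A.1 and A.2, the expected number of epochs in which this happens is at most the third term of (5).

Outside these three sets of epochs, (2) bounds the gap at every step by $\eta+(1+3q)\beta+\eta+\eta=\varepsilon$. ∎

### A.3 Proof of Theorem 4.3

Since $C\ln p>1$, we can choose $p_0\in(1,p)$ and $C_0\in(0,C)$ with $C_0\ln p_0>1$. Set
$$\theta=1-\frac1{p_0},\qquad b=\frac{\theta}{1-e^{-1/C_0}}.$$
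Then $b>1$ because $1/p_0<e^{-1/C_0}$, and $S_n(1)=n^{-\theta}$. Choose $q\in(0,1/3)$ so small that
$$C_1:=C_0\,\frac{1+3q}{1-3q}<C.$$
This defines the agent. For the analysis, fix $\varepsilon\in(0,1]$ and put $\eta=q\varepsilon$, $k=\lceil1/\eta\rceil$ and $Y=C_1/\varepsilon$. We check the assumptions of Proposition A.4.

**Assumption 1.** Let $\tau_n=t$, and take $\sigma$ as in Lemma 3.4. For $s<\sigma$, the continuation probabilities telescope to $S_n(x_t+\dots+x_s)\ge S_n(1)=n^{-\theta}$. The missed value at $h_t$ exceeds $1/k$. Lemmas A.3 and 3.4 give the assumption with
$$\alpha=\frac{q_{\mu,k}}{2k^2}\ge\frac{qw}{4k^4}.$$

**Assumption 2.** Let $y_n(u)=b\,e^{-u/C_0}\ln n$, so that $S_n(u)=n^{-b}e^{y_n(u)}$ for $u\le1$. A proposal that would raise an expedition's total cost from $u$ to $u+x$ is *cold* if $y_n(u+x)\ge Y$, and *hot* otherwise.

If $u+x>1$, then $P=0$ and there is nothing to prove. For any other cold proposal,
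$$\frac{1-P}{P}\ge\ln\frac1P=y_n(u)-y_n(u+x)=y_n(u+x)\big(e^{x/C_0}-1\big)\ge\frac{Yx}{C_0}.$$
So the assumption holds with $\beta=C_0/Y$.

**Assumption 3.** The expedition $(\nu,k',n)$ is launched with probability at most $q_{\nu,k'}$. After its launch, consider the process that equals $1/S_n(u)$ while the expedition is active with total cost $u$, and equals $0$ once it has ended. This process starts at $1$. It is a nonnegative supermartingale in every environment, since a continuation draw does not increase its mean and replacement only lowers it.

Just after a hot proposal is played, the process exceeds $n^be^{-Y}$. By Ville's inequality, this ever happens with conditional probability at most $n^{-b}e^Y$. Each expedition has total cost at most one. Summing over labels gives the assumption with $Z=q\,\zeta(b)\,e^Y$, where $\zeta(b)=\sum_nn^{-b}<\infty$.

**Conclusion.** We have $3\eta+(1+3q)\beta=3q\varepsilon+(1-3q)\varepsilon=\varepsilon$, so (5) gives
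$$\mathbb E_\mu[M_\varepsilon]\le\Big(\frac{4p_0k^4(\ln(1/w)+p_0)}{qw}\Big)^{p_0}+\frac{3\zeta(b)\,e^{C_1/\varepsilon}}{w\varepsilon}+\frac{3\ln(1/w)}{2q^2\varepsilon^2}.$$
Here $k\le2/(q\varepsilon)$, $1<p_0<p$ and $C_1<C$. Each term is therefore at most a constant times $w^{-p}e^{C/\varepsilon}$, and the constant depends only on $p$ and $C$. This proves (1).

In particular, almost surely $M_{1/i}<\infty$ for every integer $i\ge1$. Since epochs are finite, the gap tends to zero almost surely. ∎

### A.4 Proof of Theorem 4.5

Choose $p_0\in(1,p)$, and set $\theta=1-1/p_0$ and $q=1/2$. Let $\ell_k=H\lceil\log_2(2k)\rceil$, so that $\Gamma_{t+\ell_k}\le\Gamma_t/(2k)$. Give expedition $(\nu,k,n)$ the continuation probability $n^{-\theta/\ell_k}/(2k)$ at each of its first $\ell_k$ steps, and $0$ afterwards.

For the analysis, fix $\varepsilon\in(0,1]$ and put $\eta=\varepsilon/8$ and $k=\lceil1/\eta\rceil$.

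**Assumption 1.** Let $\tau_n=t$ and $\sigma=t+\ell_k$. Under $\pi^*_\mu$, the mean of $G^\sigma$ is at least $V^*_\mu(h_t)$ in $\mu$, and at most $V^*_\xi(h_t)+1/(2k)$ in $\xi$. These means differ by at least $1/(2k)$. Lemma 3.3 and Lemma A.3, with $\rho=n^{-\theta}(2k)^{-\ell_k}$, give $\alpha=q_{\mu,k}(2k)^{-\ell_k}/(8k^2)$.

**Assumption 2.** Call a proposal cold if $P\le\eta$. Since $x\le1$ and $P\le1/2$, we can take $\beta=2\eta$.

**Assumption 3.** An expedition $(\nu,k',n)$ can make a hot proposal only if $k'\le k$ and $n<\eta^{-\ell_k/\theta}$. Its total cost is then at most $\ell_k$. Summing launch probabilities gives $Z=\ell_k\,\eta^{-\ell_k/\theta}$.

Finally, $3\eta+(1+3q)\beta=8\eta=\varepsilon$ and $\ell_k=O(H\ln(2/\varepsilon))$. Substituting into (5) proves the theorem. ∎

## B Proof of Theorem 4.4

Since $p<e^{1/C}$, we can choose $p_1>p$, $\kappa\in(0,1/4]$ and an integer $J\ge1$ such that, with $c=(1-\kappa)(1-2\kappa)$,
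$$p_1\Big(1+\frac{c}{CJ}\Big)^{-J}<1.\tag{7}$$

### B.1 The Environments

For every $\ell$ there are arbitrarily late steps $t$ with $\Gamma_{t+\ell}\ge(1-\kappa)\Gamma_t$. Otherwise, for some $t_0$, we would have $\Gamma_{t+t_0+i\ell}\le(1-\kappa)^i\Gamma_t$ for all $t$ and $i$, and the horizon would be bounded.

For $m\ge1$, let $R=Jm^2$ and $\ell=m+R$. A *trial of size $m$* is an interval $[t,t')$ with
$$\Gamma_{t+\ell}\ge(1-\kappa)\Gamma_t,\qquad\Gamma_{t'}\le\kappa\Gamma_t.$$
For each $m$ in turn, place $T_m=\lceil2^{p_1m}\rceil$ trials of size $m$. Place each trial late enough that no epoch meets two trials.

The actions are $0$ and $1$, and the percept is a binary reward. The first $m$ actions of a trial form its *key*. The next $R$ actions form its *climb*, whose *height* $i\in\{0,\dots,R\}$ is the number of consecutive $1$s with which it starts. Rewards are zero during these $\ell$ steps and outside trials. The remaining steps of the trial form its *payout*. The class consists of the following environments.

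- In $\mu_0$, payout rewards are independent Bernoulli variables with mean $(1-\kappa)(1-i/R)$. Its prior weight is $1/2$.
- For $m\ge1$ and $z\in\{0,1\}^m$, the environment $\nu_z$ agrees with $\mu_0$, except that a size-$m$ trial with key $z$ and height $R$ has payout rewards $1$. We say that such a trial *tests* $z$. The prior weight of $\nu_z$ is $2^{-m}/(2m(m+1))$.

The weights sum to one. Actions affect rewards only within their own trial, so an optimal policy maximizes every trial's expected payout simultaneously. The gap at any history is therefore at least the normalized expected shortfall in the current trial. The payout has total discount
$$\Gamma_{t+\ell}-\Gamma_{t'}\ge(1-2\kappa)\Gamma_t.\tag{8}$$

Suppose, for a contradiction, that a policy $\pi$ satisfies (1) for this class.

### B.2 Few Climbs Are Completed

We work in $\mu_0$. Fix a size-$m$ trial, and a history $g$ of positive probability at the start of its climb. Let $P_i$ be the probability, given $g$, that the height is at least $i$, and let $F_i=\sum_{l=i+1}^RP_l$.

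Percepts during the climb are deterministic, so reaching rung $i$ from $g$ corresponds to a single history. If $P_i>0$, the expected number of further rungs from that history is $F_i/P_i$, whereas an optimal policy climbs no further. By (8), the gap there is at least $cF_i/(RP_i)$.

Fix $\varepsilon\in(0,1]$ and put $B=\varepsilon R/c$. Call rung $i$ *bad* if $F_i>BP_i$. Reaching a bad rung produces an $\varepsilon$-mistake within the trial. Let $i_j=jm^2$ for $j=0,\dots,J$, and fix $j<J$. There are two cases.

- Some rung strictly between $i_j$ and $i_{j+1}$ is bad. Then $P_{i_{j+1}}$ is at most the probability, given $g$, that the trial contains an $\varepsilon$-mistake.
- No such rung is bad. Then $F_{i-1}=F_i+P_i\ge(1+1/B)F_i$ for each of these $m^2-1$ rungs. Using $F_{i_j}\le RP_{i_j}$, we get
$$P_{i_{j+1}}\le F_{i_{j+1}-1}\le R\,(1+1/B)^{-(m^2-1)}P_{i_j}.$$

Let $n_j(m)$ be the expected number of size-$m$ trials with height at least $i_j$. Add the bounds from the two cases, average over $g$, and sum over the trials. No epoch meets two trials, so (1) for $\mu_0$ gives
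$$n_{j+1}(m)\le R\,(1+1/B)^{-(m^2-1)}\,n_j(m)+K2^pe^{C/\varepsilon}.\tag{9}$$
This holds for every $\varepsilon\in(0,1]$, and we may choose a different $\varepsilon$ for each $j$ and $m$.

Define $y_0=p_1\ln2$ and $y_{j+1}=y_j/(1+c/(CJ))$. We show by induction on $j$ that
$$n_j(m)\le\exp\big(y_jm+o(m)\big)\qquad\text{as }m\to\infty.$$
For $j=0$ this holds because $n_0(m)=T_m$. For the inductive step, take $\varepsilon=C/(y_{j+1}m)$, which is at most $1$ for large $m$. Then $1/B=c\,y_{j+1}/(CJm)$, and
$$(m^2-1)\ln(1+1/B)=\frac{c\,y_{j+1}}{CJ}\,m+O(1)=(y_j-y_{j+1})\,m+O(1).$$
Both terms of (9) are thus at most $\exp(y_{j+1}m+o(m))$, which completes the induction.

By (7), $y_J<\ln2$. Hence $\delta_m:=2^{-m}n_J(m)\to0$.

### B.3 Some Key Is Neglected for Too Long

Each completed size-$m$ climb tests one key. So there is a key $z\in\{0,1\}^m$ that is ever tested in $\mu_0$ with probability at most $\delta_m$. The environments $\mu_0$ and $\nu_z$ agree until the first test of $z$ has been completed, so the same bound holds in $\nu_z$.

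Now work in $\nu_z$ and fix a size-$m$ trial. Let $U$ be the conditional probability, given the history at the start of the trial, that it tests $z$. Then $\mathbb E[U]\le\delta_m$, so $U\le1/2$ with probability at least $1-2\delta_m$.

Testing $z$ gives payout mean $1$, and every other choice gives at most $1-\kappa$. When $U\le1/2$, (8) shows that the gap at the start of the trial is at least $\kappa(1-2\kappa)/2\ge\kappa/4$. Taking $\varepsilon_0=\kappa/5$ and summing over the $T_m$ trials,
$$\mathbb E^\pi_{\nu_z}[M_{\varepsilon_0}]\ge(1-2\delta_m)\,2^{p_1m}.$$
On the other hand, (1) for $\nu_z$ gives
$$\mathbb E^\pi_{\nu_z}[M_{\varepsilon_0}]\le K\big(2m(m+1)\big)^p\,2^{pm}\,e^{C/\varepsilon_0}.$$
Since $p_1>p$, these bounds contradict each other for large $m$. ∎
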